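# Layer-Wise Conservation Caps the Training-Time Exponent of Feedback Alignment in Feedforward ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Robertson and Koyejo (2023) found a layer-wise conservation law for Feedback Alignment (FA) and used it to argue that FA resembles gradient descent. We show that the same law sharply limits this resemblance. Take a feedforward (leaky) ReLU network of depth $L$, without normalization or skip connections, and run the FA flow on the population cross-entropy of a task in which two classes touch. For every width, initialization and fixed feedback, the time-averaged loss is at least of order $t^{-\beta}/\log t$, where
$$\beta=\frac{2^L-1}{2^{L+1}-1}<\frac12 .$$
On halfspace tasks, suitable networks attain this exponent at every depth, while backpropagation attains $L/(L+2)$. On these tasks no depth of FA matches two layers of backpropagation. For bounded inputs, the same exponent limits full-batch FA with bounded step sizes.

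For the flow, we also allow any polynomial level of task hardness and arbitrary time-varying feedback of total variation $O(t^v)$. We determine the best possible exponent whenever it is below one. In particular, a rule that matches the exponent of backpropagation must move its feedback matrices at no smaller a polynomial rate than backpropagation does.

## 1. Introduction

Backpropagation (BP) sends errors backward through the forward weights. Feedback Alignment sends them through fixed matrices, and networks often learn anyway (Lillicrap et al., 2016). The usual explanation is that the forward weights align with the feedback, after which the two rules behave alike.

Robertson and Koyejo (2023) gave this explanation a rigorous basis. They proved that FA conserves $\frac12\|W_l\|_F^2-\langle W_{l+1},B_{l+1}\rangle$ in ReLU networks. They deduced alignment under suitable initialization, and convergence to the minimum-norm solution in two-layer linear networks. They proposed extending the parallel with gradient descent to non-linear models, and called for techniques that can tell the two rules apart.

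Their law is such a technique. Read from the output downward, it bounds each layer by a multiple of the square root of the layer above. An output layer of norm $R$ therefore allows a Lipschitz constant of order at most $R^D$, where
$$D=1+\tfrac12+\dots+2^{1-L}=2-2^{1-L}.$$
Under BP the layers stay balanced, and the corresponding power is $L$. On tasks that require steep functions, this difference changes the exponent of the learning curve.

We make three contributions, all for feedforward (leaky) ReLU or linear networks.

- **A lower bound for the flow** (Theorem 5.2). It holds for all widths, initializations and feedback schedules of given total variation. Its sharp form concerns the time-averaged loss. This form needs no assumption on the dynamics for cross-entropy, and needs a descent assumption for squared loss.
- **Attainment** (Theorem 5.3). Under a sign condition on the feedback, the exponent is attained from every initialization. This covers leaky ReLU networks on halfspace tasks and linear networks on power-law regression.
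- **Finite steps** (Theorem 5.5). For cross-entropy with bounded inputs and touching classes, the exponent also limits full-batch training with bounded step sizes, although the conservation law is then no longer exact.

## 2. Related Work

Robertson and Koyejo (2024) extended the conservation law to single neurons, vector outputs and sign-symmetric feedback. They also proved convergence of two-layer leaky ReLU networks on certain data with a margin. Song et al. (2021) proved convergence in wide two-layer networks.

The closest antecedents of our argument concern linear networks. Baldi et al. (2018) and Girotti et al. (2021) solved scalar or decoupled chains, in which each weight is a quadratic function of the previous one. The squaring pattern behind $D$ is thus known in those cases. We use it as an inequality for arbitrary ReLU networks. Our upper bound uses the squared norm of the last layer minus a linear function of the first. This is the form of the Lyapunov function of Baldi et al., and we combine it with the standard perceptron and convex comparator arguments.

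Garg and Vempala (2021) separated FA from gradient flow in matrix factorization. Their separation comes from a rank bottleneck and disappears at sufficient width. Ours holds at every finite width and depth.

For gradient training, depth is known to accelerate learning (Arora et al., 2018). Bordelon et al. (2025) used mean-field theory to derive an improvement of the exponent from $\chi$ to $2\chi/(1+\chi)$ in a two-layer linear model on hard tasks. Watanabe et al. (2026) showed that depth improves the exponent of deep linear networks on such tasks. We include a short BP calculation so that both rules are compared on identical instances, and we do not claim it as a contribution.

Empirically, Filipovich et al. (2022) measured a worse scaling exponent for direct FA than for BP in Transformers. Boeshertz et al. (2026) found that FA degrades with depth, and that normalization and orthogonalized updates help. These experiments motivate our question but lie outside our assumptions. We know of no earlier proof of a gap in power-law exponents between FA and BP, or of a lower bound on the feedback movement needed to close it.

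## 3. Basic Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\odot$ for the entrywise product, and $\operatorname{Lip}f$ for the Lipschitz constant. Positive constants $c,C$ may change between lines. They may depend on the task, the network, the initialization and the constants in the hypotheses, but not on time. The relation $g\asymp h$ means $ch\le g\le Ch$.

A *task* is a distribution of pairs $(x,y)$ together with a loss $\ell$, and $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$. Inputs lie in $\mathbb R^d$ or a separable Hilbert space, with $\mathbb E\|x\|^2<\infty$. The loss is either the squared loss $\frac12\|f-y\|^2$, with $\mathbb E\|y\|^2<\infty$, or softmax cross-entropy on $n$ classes. The logistic loss $\log(1+e^{-yf})$ counts as cross-entropy with logits $(f,0)$.

**Definition 3.1.** For $\alpha>0$, a task is *$\alpha$-hard* if every Lipschitz $f$ satisfies
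$$\mathcal L(f)\ge c\,(1+\operatorname{Lip}f)^{-\alpha}.$$

Section 6 shows that touching classes give $\alpha=1$, and that power-law regression gives every $\alpha>0$.

## 4. Feedback Alignment: The Setting

Fix $L\ge2$ and $\phi(z)=\max(z,\kappa z)$ with $0\le\kappa\le1$. The network is
$$a_0=x,\qquad h_l=W_la_{l-1}+b_l,\qquad a_l=\phi(h_l),\qquad f=h_L .$$
The widths are arbitrary, and any layer may omit its bias. Put $\theta_l=(W_l,b_l)$ and $\rho_l=\|\theta_l\|$.

Each feedback matrix $B_l(t)$ has the shape of $W_l$. The flow is
$$\delta_L=-\nabla_f\ell,\qquad \delta_l=\phi'(h_l)\odot B_{l+1}^\top\delta_{l+1},\qquad \dot W_l=\mathbb E[\delta_la_{l-1}^\top],\qquad \dot b_l=\mathbb E[\delta_l].\tag{1}$$

At a kink we allow any slope in $[\kappa,1]$, and we allow the closed convex hull of the resulting update directions. A solution is a locally absolutely continuous curve that satisfies (1) in this sense almost everywhere. Our theorems hold for every solution. Local solutions exist in finite dimension (Filippov, 1988), and in any dimension when $\kappa=1$. Theorem 5.1 excludes blow-up.

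The feedback may be produced by any mechanism, provided it has locally bounded variation. We measure its movement by
$$V(t)=1+\sum_{l=2}^L\Big(\|B_l(0)\|+\operatorname{Var}_{[0,t]}B_l\Big).$$
Ordinary FA has constant $V$, and BP is the case $B_l(t)=W_l(t)$. Finally, write
$$\mathcal L(t)=\mathcal L(f_t),\qquad \bar{\mathcal L}(t)=\frac1t\int_0^t\mathcal L(s)\,ds,\qquad M_l(t)=1+\max_{s\le t}\rho_l(s).$$

## 5. Theoretical Analysis

We first turn the conservation law into a growth bound that holds for every task.

**Theorem 5.1.** *Let $K=10+2\|\theta(0)\|^2$. At all times, and for $0\le j<L$,*
$$M_{L-j}\le (KV)^{1-2^{-j}}M_L^{2^{-j}},\qquad \operatorname{Lip}f_t\le (KV)^{L-D}M_L^{D}.$$
*Moreover, $M_L(t)^2\le C(1+t)$. In particular, fixed feedback gives $\operatorname{Lip}f_t\le C(1+t)^{1-2^{-L}}$.*

*Proof Sketch.* Integrating the differential form of the law by parts gives $M_l^2\le KVM_{l+1}$. The last layer follows its true gradient, which limits its growth whatever the other layers do. □

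The last layer grows more slowly when the loss is small. Combining this with hardness produces the exponent
$$\beta_L(v)=\frac{\alpha D+2\alpha v(L-D)}{2+\alpha D}.\tag{2}$$

**Theorem 5.2.** *Suppose that the task is $\alpha$-hard and that $V(t)=O(t^v)$ for some $v\ge0$. The following hold for all $t\ge2$.*

*(a) For either loss, $\mathcal L(t)\ge c\,t^{-\alpha D/2-\alpha v(L-D)}$.*

*(b) For cross-entropy,*
$$\bar{\mathcal L}(t)\ge \frac{c\,t^{-\beta_L(v)}}{\log t}.$$
*The same holds for squared loss if $\dot{\mathcal L}\le-\|\dot\theta_L\|^2$ almost everywhere.*

*Proof Sketch.* We show that $M_L^2\le Ct\bar{\mathcal L}\log t$. Hardness and Theorem 5.1 give $\bar{\mathcal L}\ge c(M_L^DV^{L-D})^{-\alpha}$. We then eliminate $M_L$. □

The extra condition for squared loss says that the hidden-layer updates, taken together, do not increase the loss. It holds whenever they are aligned with the corresponding BP updates.

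For fixed feedback, $D<2$ gives
$$\beta_L(0)=\frac{\alpha D}{2+\alpha D}<\frac{\alpha}{1+\alpha}$$
at every depth. Theorem 5.2 also holds with $v=0$ for sign-symmetric feedback $B_l=\operatorname{sign}W_l$, however often the signs change (Appendix A.2).

To show sharpness we need two definitions. A *linear instance* is a scalar-output $\alpha$-hard task with vectors $w_R$, for $R\ge1$, such that
$$\|w_R\|\le R,\qquad \mathcal L(\langle w_R,\cdot\rangle)\le CR^{-\alpha},$$
and such that one of the following holds:

- **(A)** $\kappa=1$.
- **(B)** $\kappa>0$, the loss is logistic, and $y\langle w_R,x\rangle\ge0$ almost surely for each $R$.

Matrices $B_2,\dots,B_L$ are *coherent* if some fixed entry of the vector
$$A_1B_2^\top A_2\cdots A_{L-1}B_L^\top$$
is nonzero for all diagonal matrices $A_l$ with diagonal entries in $[\kappa,1]$. When $\kappa>0$, entrywise positive matrices are coherent at any widths. Independent Gaussian matrices are almost surely coherent if $\kappa=1$, or if $\kappa>0$ and every hidden layer after the first has width one. The latter case includes all two-layer networks.

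**Theorem 5.3.** *Take a linear instance, coherent matrices $B_l$, and $0\le v<1/(\alpha(L-D))$. Use the feedback*
$$B_l(t)=2^{kv}B_l\qquad\text{for } 2^k-1\le t<2^{k+1}-1,\quad k=0,1,\dots$$
*Then $V(t)=O(t^v)$. From every initialization, and for all $t\ge1$,*
$$\mathcal L(t)\ge c\,t^{-\beta_L(v)},\qquad \bar{\mathcal L}(t)\le C\,t^{-\beta_L(v)}.$$

*Proof Sketch.* Convexity bounds the accumulated excess loss, plus the growth of $\frac12\rho_L^2$, by the progress of one first-layer neuron in the direction $w_R$. Theorem 5.1 bounds this progress by a small power of $M_L$, which closes the estimate. □

The range of $v$ is exactly the range where $\beta_L(v)<1$, and $v=0$ is ordinary FA. For comparison we record the rate of BP.

**Proposition 5.4.** *Take a linear instance and a network without biases in which every hidden layer after the first has width one. Suppose that the initial loss is below that of the zero function. Then the BP flow satisfies, for $t\ge1$,*
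$$\mathcal L(t)\asymp t^{-\alpha L/(2+\alpha L)},\qquad V(t)\le Ct^{1/(2+\alpha L)}.$$

At $L=2$ this exponent is $\alpha/(1+\alpha)$, which exceeds the FA exponent at every depth. Furthermore, (2) gives
$$\beta_L(v)\ge\frac{\alpha L}{2+\alpha L}\quad\Longleftrightarrow\quad v\ge\frac1{2+\alpha L}.$$
Under the hypotheses of Theorem 5.2(b), a feedback rule can therefore match the loss exponent of BP only if it also matches the exponent of BP's feedback movement. This applies even to rules with full access to the forward weights. On linear instances with coherent feedback, Theorem 5.3 shows that this much movement suffices, and that a scalar gain can supply all of it.

Lastly, we consider finite steps. Each step adds a nonnegative error to the conservation law, and this error lets the lower layers grow. The bound for the flow therefore does not transfer automatically.

**Theorem 5.5.** *Take an $\alpha$-hard cross-entropy task with $\alpha\ge1$ and bounded inputs. Run the full-batch updates (1) with fixed feedback and any bounded sequence of nonnegative step sizes. If the loss after $t$ steps is $O(t^{-\beta'})$, then $\beta'\le\beta_L(0)$.*

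*Proof Sketch.* If the loss decayed faster, the accumulated errors would be too small to affect the square-root relations between layers. These relations would then keep the network too flat to reach that loss. □

## 6. Examples

The claims in this section are proved in Appendix A.6.

**Touching classes.** Write $x=(z,u)$ with $u\in\mathbb R$. We say that two classes *touch* if there is a strip
$$\{z\in U,\ |u-g(z)|<s_0\},$$
with $U$ nonempty and open, $g$ continuous and $s_0>0$, on which the input density is bounded below by a positive constant. The label must equal one class above the graph of $g$ and another below it. When $d=1$ the strip is an interval.

Every such cross-entropy task is $1$-hard. Uniform inputs on a ball with $y=\operatorname{sign}x_1$ give a linear instance of type (B). The exponents on this task are:

| Depth $L$ | 2 | 3 | 4 | $L\to\infty$ |
|---|---|---|---|---|
| FA, best over widths, initializations and fixed feedback | $3/7$ | $7/15$ | $15/31$ | $1/2$ |
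| BP, as in Proposition 5.4 | $1/2$ | $3/5$ | $2/3$ | $1$ |

For general $\alpha$, the density $\frac\alpha2|x|^{\alpha-1}$ on $[-1,1]$ with $y=\operatorname{sign}x$ gives a linear instance of type (B).

**Power-law regression.** Let the $\xi_i$ be independent standard Gaussians, let $\tau>1$ and $0<\chi<1$, and set
$$x_i=i^{-\tau/2}\xi_i,\qquad y=\sum_{i\ge1}i^{-(1+\tau\chi)/2}\xi_i .$$
With squared loss this is a linear instance of type (A), with $\alpha=2\chi/(1-\chi)$. A linear FA network with coherent feedback therefore has
$$\bar{\mathcal L}(t)\asymp t^{-D\chi/(1+(D-1)\chi)}.$$
For the two-layer architecture of Robertson and Koyejo, the exponent is $3\chi/(2+\chi)$. With increasing depth it approaches, but never reaches, the two-layer gradient exponent $2\chi/(1+\chi)$.

**Perfect alignment with finite steps.** Let $x$ be uniform on $[-1,1]$, with $y=\operatorname{sign}x$ and logistic loss. Use a ReLU network of width two, with no biases and $\phi'(0)=0$. Initialize
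$$W_1=(1,-1)^\top,\qquad W_l=I\ \ (1<l<L),\qquad W_L=(1,-1),$$
and set $B_l=W_l(0)$. For any constant step size, the loss after $t$ steps has order $t^{-(2^L-1)/(2^{L+1}-1)}$ under FA and order $t^{-L/(L+2)}$ under BP. Thus Theorem 5.5 is sharp for $\alpha=1$.

### 6.1. Discussion of Results

In the last example, each $W_l$ remains a positive multiple of $B_l$. In each layer, the FA update is a positive multiple of the BP update at the same weights. All layer-wise alignment cosines equal one, yet the exponents differ. Improving the alignment guarantee of Robertson and Koyejo therefore cannot recover the rate of gradient descent.

Our bounds concern flow time, or full-batch steps of bounded size. They are not bounds on sample complexity. They do not cover minibatch noise, adaptive optimizers, normalization, skip connections, or direct FA in non-linear networks. The growing gain in Theorem 5.3 is equivalent to growing layer-dependent learning rates, and we have analyzed it only for the flow.

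We do not know whether the logarithm in Theorem 5.2(b) is necessary, or whether its descent condition for squared loss can be removed. Part (a) already gives a separation without that condition. On the regression task with $\alpha<1$, every fixed-feedback network has exponent below $\alpha$, while BP reaches at least $\alpha$ once $L\ge2/(1-\alpha)$.

## 7. Conclusion

The conservation law that keeps FA aligned also limits what it gains from depth. For feedforward (leaky) ReLU networks on $\alpha$-hard cross-entropy tasks, the best exponent of the FA flow is obtained from the BP exponent by replacing $L$ with $2-2^{1-L}$. Formula (2) gives the amount of feedback movement needed to improve it. Finding the corresponding exponents for residual and normalized networks remains open.

## A. Omitted Proofs

The relations that we read off from (1) are linear in the update direction and hold for every choice of slopes at kinks. They therefore also hold on the closed convex hull of these directions.

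### A.1. Proof of Theorem 5.1

For $l<L$, the identity $\phi'(z)z=\phi(z)$ gives
$$\langle\theta_l,\dot\theta_l\rangle=\mathbb E\langle\delta_l,h_l\rangle=\mathbb E\langle\delta_{l+1},B_{l+1}a_l\rangle=\langle B_{l+1},\dot W_{l+1}\rangle.\tag{3}$$
This is the differential form of the law of Robertson and Koyejo. Stieltjes integration by parts yields
$$\tfrac12\rho_l(t)^2-\tfrac12\rho_l(0)^2=\Big[\langle B_{l+1},W_{l+1}\rangle\Big]_0^t-\int_0^t\langle W_{l+1},dB_{l+1}\rangle\le2V(t)M_{l+1}(t).$$
Both $V$ and $M_{l+1}$ are nondecreasing and at least one. Hence
$$M_l^2\le2+2\rho_l(0)^2+8VM_{l+1}\le KVM_{l+1}.$$
Induction on $j$ gives the bound on $M_{L-j}$. Since $\phi$ is $1$-Lipschitz, $\operatorname{Lip}f_t\le\prod_lM_l$, which gives the Lipschitz bound.

For the last layer,
$$\tfrac12\tfrac{d}{dt}\rho_L^2=\mathbb E\langle\delta_L,f\rangle.\tag{4}$$
For squared loss, the right side is $\mathbb E\langle y-f,f\rangle\le\frac14\mathbb E\|y\|^2$.

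For cross-entropy, let $p$ be the softmax vector and put $e=1-p_y\le\ell$. The function $\omega(z)=z\log(1+n/z)$ is increasing, concave and bounded by $n$. Concavity of the logarithm gives
$$\langle\delta_L,f\rangle=\sum_{j\ne y}p_j\log\frac{p_y}{p_j}\le e\log\frac{(n-1)p_y}{e}\le\omega(\ell).$$
Also $\|\delta_L\|\le2e$. Taking expectations,
$$\mathbb E\langle\delta_L,f\rangle\le\omega(\mathcal L)\le n,\qquad \mathbb E\|\delta_L\|\le2\mathcal L.\tag{5}$$
For both losses, (4) now gives $M_L^2\le C(1+t)$. The final assertion follows from $D/2=1-2^{-L}$. □

### A.2. Proof of Theorem 5.2

Hardness and Theorem 5.1 give, for all $s\le t$,
$$\mathcal L(s)\ge c\,M_L(t)^{-\alpha D}V(t)^{-\alpha(L-D)}.\tag{6}$$
Part (a) follows from $M_L^2\le C(1+t)$. Applying (6) on $[0,1]$ also shows that $t\bar{\mathcal L}(t)\ge c$ for $t\ge1$.

For part (b), we claim that
$$M_L(t)^2\le C\,t\bar{\mathcal L}(t)\log t\qquad(t\ge2).\tag{7}$$

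For cross-entropy, (4), (5) and Jensen's inequality give, for $s\le t$,
$$\rho_L(s)^2\le\rho_L(0)^2+2\int_0^t\omega(\mathcal L)\le\rho_L(0)^2+2t\,\omega(\bar{\mathcal L}(t)).$$
Since $\bar{\mathcal L}(t)\ge c/t$, we have $\omega(\bar{\mathcal L})\le C\bar{\mathcal L}\log t$, and the additive constants can be absorbed. This proves (7).

Under the descent condition, Cauchy–Schwarz and integration by parts give
$$\Big(\int_0^t\|\dot\theta_L\|\Big)^2\le\log(1+t)\int_0^t(1+s)(-\dot{\mathcal L}(s))\,ds\le\big(\mathcal L(0)+t\bar{\mathcal L}(t)\big)\log(1+t).$$
This again proves (7).

Now average (6) over $s\in[0,t]$ and insert (7):
$$\bar{\mathcal L}(t)^{1+\alpha D/2}\ge c\,(t\log t)^{-\alpha D/2}\,t^{-\alpha v(L-D)}.$$
Thus $\bar{\mathcal L}(t)\ge c\,t^{-\beta_L(v)}(\log t)^{-\alpha D/(2+\alpha D)}$, which implies (b). □

**Remark.** If $B_l=\operatorname{sign}W_l$, the right side of (3) is almost everywhere the derivative of the entrywise norm $\|W_{l+1}\|_1$. This is the sign-symmetric law of Robertson and Koyejo (2024). It gives $M_l^2\le CM_{l+1}$, so both proofs above apply with $V$ replaced by a constant.

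### A.3. Proof of Theorem 5.3

The gain is nondecreasing, so $V(t)=O(t^v)$. Write $\beta=\beta_L(v)$, $\mu=(1-\beta)/2>0$ and $\varepsilon=2^{1-L}=2-D$. Equation (2) is equivalent to
$$\beta/\alpha=\mu D+v(L-D).\tag{8}$$

*Step 1: comparison with a linear predictor.* Put $G_R=\mathbb E[\delta_L\langle w_R,x\rangle]$. Convexity of the loss gives
$$\ell(f,y)+\delta_Lf\le\ell(\langle w_R,x\rangle,y)+\delta_L\langle w_R,x\rangle.$$
Taking expectations and using (4),
$$\tfrac12\tfrac d{dt}\rho_L^2+\mathcal L\le CR^{-\alpha}+G_R\qquad\text{for all }R\ge1.\tag{9}$$

*Step 2: one neuron controls $G_R$.* The set of diagonal matrices in the definition of coherence is compact and connected. The distinguished entry therefore has a fixed sign $\sigma$, and its absolute value has a minimum $\gamma_0>0$. Let $u$ be the corresponding row of $W_1$.

Call $[2^k-1,2^{k+1}-1)$ epoch $k$, and put $T=2^k$. During this epoch,
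$$\dot u=T^{v(L-1)}\,\mathbb E[\gamma\,\delta_Lx],\qquad \sigma\gamma\ge\gamma_0,$$
where $\gamma$ is the distinguished entry evaluated at the current slopes. In case (A), $\sigma\gamma=\gamma_0$ identically. In case (B), $\delta_L$ has the sign of $y$, so $\delta_L\langle w_R,x\rangle\ge0$. In both cases,
$$G_R\le\gamma_0^{-1}T^{-v(L-1)}\,\sigma\langle\dot u,w_R\rangle.\tag{10}$$

*Step 3: summing over epochs.* Let $m_k=M_L(2^{k+1}-1)$, and use $R=T^{\beta/\alpha}$ throughout epoch $k$. Theorem 5.1 gives $\|u\|\le Cm_k^\varepsilon T^{v(1-\varepsilon)}$ in this epoch. By (10) and (8), the integral of the right side of (9) over any initial segment of the epoch is at most
$$CT^{1-\beta}+CT^{\beta/\alpha-v(L-1)+v(1-\varepsilon)}m_k^\varepsilon=CT^{2\mu}+CT^{\mu(2-\varepsilon)}m_k^\varepsilon .$$
The numbers $m_k$ are nondecreasing, and both powers of $T$ are positive. Summing over epochs $0,\dots,k$ therefore gives, for all $t\le2^{k+1}-1$,
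$$\tfrac12\rho_L(t)^2+\int_0^t\mathcal L\le CT^{2\mu}+CT^{\mu(2-\varepsilon)}m_k^\varepsilon.\tag{11}$$

Taking the maximum over $t$ shows that $z=m_k/T^\mu$ satisfies $z^2\le C+Cz^\varepsilon$. Since $\varepsilon<2$, we obtain $m_k\le CT^\mu$.

If $t\ge1$ lies in epoch $k$, then $t\asymp T$. Hence (11) gives $\int_0^t\mathcal L\le Ct^{1-\beta}$, which is the upper bound. Inserting $M_L(t)\le Ct^\mu$ into (6) and using (8) gives the lower bound. □

### A.4. Proof of Proposition 5.4

An absolutely continuous function has zero derivative almost everywhere on its zero set. Applied to the pre-activations, with Fubini's theorem, this shows that the chain rule holds at almost every time for every choice of slopes. Hence $\dot{\mathcal L}=-\|\dot\theta\|^2$.

With $B_l=W_l$, equation (3) says that each $\rho_l^2-\rho_{l+1}^2$ is constant, as in Du et al. (2018). The loss stays a fixed amount below that of the zero function, and $|f(x)|\le\|x\|\prod_l\rho_l$. Therefore $\prod_l\rho_l\ge c$. Together these facts give $\rho_l\asymp\rho:=\rho_L\ge c$ for every $l$. Hardness then gives
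$$\mathcal L\ge c\rho^{-\alpha L}.\tag{12}$$

Let $\pi=W_L\cdots W_2$. By the assumption on the widths, $\|\pi\|=\prod_{l\ge2}\rho_l\asymp\rho^{L-1}$. The backward gain at first-layer neuron $j$ is $\pi_j$ times a factor in $[\kappa^{L-1},1]$. Arguing as for (10),
$$\pi\dot W_1w_R\ge\kappa^{L-1}\|\pi\|^2G_R,\qquad\text{so}\qquad G_R\le CR\rho^{1-L}\|\dot\theta\|.$$

Inequality (9) does not depend on the feedback. Apply it with $R=(C_1/\mathcal L)^{1/\alpha}$, where $C_1$ is large enough that $R\ge1$ and $CR^{-\alpha}\le\mathcal L/2$. Put $q=2/(\alpha L)$. By (12) and Young's inequality,
$$\tfrac12\tfrac d{dt}\rho^2+\tfrac12\mathcal L\le C\mathcal L^{-q/2}\|\dot\theta\|\le\tfrac14\mathcal L+C\mathcal L^{-1-q}(-\dot{\mathcal L}).$$
Integrating, and using that $\mathcal L$ is nonincreasing, gives $t\mathcal L(t)\le C\mathcal L(t)^{-q}$. Thus $\mathcal L(t)\le Ct^{-\alpha L/(2+\alpha L)}$.

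The path length of $\theta$ on $[T,2T]$ is at most $\sqrt{T\mathcal L(T)}\le CT^{1/(2+\alpha L)}$. Summing over dyadic intervals bounds both $V(t)$ and $\rho(t)$ by $Ct^{1/(2+\alpha L)}$. Inequality (12) now gives the matching lower bound. □

### A.5. Proof of Theorem 5.5

Put $P=2^L$, $\zeta=1/(P+\alpha(P-1))$ and $\beta=\beta_L(0)$. Then
$$\beta=\alpha(P-1)\zeta,\qquad1-\beta=P\zeta,\qquad1-2\beta\le\zeta,$$
where the last relation uses $\alpha\ge1$.

Suppose that $\mathcal L_t\le C(1+t)^{-\beta'}$ with $\beta'>\beta$. We may assume $\beta'<1$. For a large integer $T$, put $z=T^\zeta$ and $z_l=z^{2^{l-1}}$. These satisfy $z_{l+1}=z_l^2$, $\prod_{j<l}z_j=z_l/z$ and $z_L^2=T^{1-\beta}$. Our supposition gives
$$\sum_{t<T}\omega(\mathcal L_t)=O(z_L^2),\qquad\sum_{t<T}\mathcal L_t^2=o(z^2).\tag{13}$$

Let $Q_l(t)=\sum_{s<t}\|\theta_l(s+1)-\theta_l(s)\|^2$. Expanding the square at each step and applying (3) to the update direction gives, for $l<L$,
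$$\rho_l(t)^2=\rho_l(0)^2+2\langle B_{l+1},W_{l+1}(t)-W_{l+1}(0)\rangle+Q_l(t).$$
For the last layer we use (4), (5), (13) and the bound on the step sizes. Thus there is $C_0\ge1$, independent of $T$, such that for all $t\le T$,
$$\rho_l(t)^2\le C_0(1+\rho_{l+1}(t))+Q_l(t),\qquad\rho_L(t)^2\le C_0z_L^2+Q_L(t).\tag{14}$$

We claim that, for large $T$,
$$\rho_l(t)\le3C_0z_l\qquad\text{for all }l\text{ and all }t\le T.$$
We use induction on $t$. Suppose the claim holds at all times $s<t$. Since the inputs are bounded, $1+\|a_{l-1}\|\le Cz_l/z$ at these times. Since the feedback is fixed, (5) gives $\mathbb E\|\delta_l\|\le C\mathcal L_s$. Consequently
$$Q_l(t)\le Cz_l^2z^{-2}\sum_{s<T}\mathcal L_s^2\le z_l^2 .$$
By (13), the last inequality holds once $T$ exceeds a threshold independent of $t$.

Now (14) gives $\rho_L(t)^2\le(C_0+1)z_L^2\le(3C_0z_L)^2$. Descending through the layers, it gives
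$$\rho_l(t)^2\le C_0(1+3C_0z_l^2)+z_l^2\le(3C_0z_l)^2 .$$
This proves the claim.

It follows that $\operatorname{Lip}f_T\le Cz^{P-1}$. Hardness gives $\mathcal L_T\ge cT^{-\beta}$ for all large $T$, contradicting $\beta'>\beta$. □

### A.6. Verification of the Examples

**Touching classes.** Let $\Lambda=\operatorname{Lip}f$, and let $F$ be the logit of the upper class minus that of the lower class. Then $F$ is $2\Lambda$-Lipschitz. For $0<s<s_0/(1+\Lambda)$, the points $x_\pm=(z,g(z)\pm s)$ satisfy $F(x_+)-F(x_-)\le4s_0$. Hence $F(x_+)\le2s_0$ or $F(x_-)\ge-2s_0$, so one of the two points has loss at least $\log(1+e^{-2s_0})$. Integrating over $z$ and $s$ gives $\mathcal L(f)\ge c/(1+\Lambda)$.

On the ball, $x_1$ has bounded density. The vector $w_R=Re_1$ therefore has loss at most
$$C\int_0^\infty\log(1+e^{-Rs})\,ds\le C/R.$$
Inserting the weight $s^{\alpha-1}$ in both integrals handles the density $\frac\alpha2|x|^{\alpha-1}$.

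**Power-law regression.** Truncating the target after $N$ terms gives a linear predictor with squared norm $\asymp N^{\tau(1-\chi)}$ and loss $\asymp N^{-\tau\chi}$. This supplies the vectors $w_R$.

For hardness, let $f$ be $\Lambda$-Lipschitz and put $\hat f_i=\mathbb E[f\xi_i]$. Gaussian integration by parts gives $\hat f_i=i^{-\tau/2}\mathbb E[\partial_if]$. Therefore
$$\sum_{N<i\le2N}\hat f_i^2\le\Lambda^2N^{-\tau}.$$
The squared target coefficients on this block sum to at least $c_1N^{-\tau\chi}$. Take the least $N$ with $c_1N^{\tau(1-\chi)}\ge4(1+\Lambda)^2$. The triangle inequality and Bessel's inequality give
$$\mathcal L(f)\ge cN^{-\tau\chi}\ge c(1+\Lambda)^{-2\chi/(1-\chi)}.$$

**Perfect alignment.** Positive inputs activate only the first channel, and negative inputs only the second. The off-diagonal updates vanish, and by symmetry each matrix remains a scalar multiple $w_l\ge1$ of its initial value. Thus $f(x)=Sx$ with $S=\prod_lw_l\ge1$. We have
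$$\mathcal L=\int_0^1\log(1+e^{-Sx})\,dx\asymp S^{-1},\qquad H(S):=\frac12\int_0^1\frac{x\,dx}{1+e^{Sx}}\asymp S^{-2}.$$

An FA step of size $\eta$ is $\Delta w_l=\eta H(S)\prod_{j<l}w_j$. In particular $0\le\Delta w_l\le C\le Cw_l$, and so
$$\Delta w_{l+1}=w_l\,\Delta w_l\asymp\Delta(w_l^2).$$
Summing over steps gives $w_{l+1}\asymp w_l^2$. With $P=2^L$, it follows that $S\asymp w_1^{P-1}$ and $\Delta w_1\asymp w_1^{-2(P-1)}$. Hence $\Delta(w_1^{2P-1})\asymp1$, which gives $\mathcal L_t\asymp t^{-(P-1)/(2P-1)}$.

Under BP all the $w_l$ equal a common value $w$, and $\Delta w=\eta w^{L-1}H(w^L)\asymp w^{-L-1}$. Hence $\Delta(w^{L+2})\asymp1$, which gives $\mathcal L_t\asymp t^{-L/(L+2)}$. □
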